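\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{A Hybrid Observer Which Is Optimal to Within a Constant Factor\\ for Every Changing Neighbor Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of an $n$-dimensional system $\dot x=Ax+d$, $y_i=C_ix+v_i$, $i\in\{1,\ldots,m\}$, is to be estimated by $m$ agents. The agents share a clock and exchange real-valued messages with their current neighbors once at each event time $T,2T,\ldots$. A hybrid observer is presented in which agent $i$ needs to know only $A$, $C_i$ and $T$, and relays at most $n$ time-stamped records. No connectivity is assumed. It is shown that from the first event time on, the worst-case error of each agent, at each time and in each direction, is within a constant factor of the least attainable by any observer using the same links at the same times, even one with unlimited messages and advance knowledge of the network. The factor depends on $A$, $T$, the rows of the $C_i$ and the norm used for the noise, but not on the neighbor graphs or on time. A similar comparison holds with the Kalman filter. It follows that the observer keeps the error bounded under bounded noise whenever any such observer can. For a noise-free, jointly observable system with strongly connected neighbor graphs, all estimates are exact after $m-1$ exchanges. A message consists of at most $n(3n+1)$ numbers if the imaginary-axis eigenvalues of $A$ are semisimple, and of $O(n^3\log t)$ numbers otherwise. In the second case there are $C_i$ for which every observer with the same guarantee needs memory of dimension at least of order $\log t$, provided its memory depends continuously on the measurements.
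\end{abstract}

\section{Introduction}

In \cite{source}, Wang, Morse, Fullmer and Liu introduced a hybrid observer with which $m$ agents can estimate the state of a jointly observable system $\dot x=Ax$, $y_i=C_ix$, while their neighbor relations change. Their main theorem asserts exponential convergence, at an adjustable rate, if the neighbor graph is always strongly connected and the agents exchange data sufficiently many times, say $q$, between successive event times.

The theorem has three limitations. First, mobile agents may be out of contact for long and irregular periods, which strong connectivity excludes. Second, the choice of $q$ requires knowledge of $m$ and of all the $C_i$, and for unstable $A$ the value proved sufficient grows at least as fast as $m^{(m-1)^2}$. Third, noise is not treated. The authors end by asking for an estimator which is optimal in some sense resembling that of the Kalman filter.

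The purpose of this paper is to address all three points with one observer. For an arbitrary changing graph we determine, up to a factor independent of the graph, the smallest error an agent can guarantee. We then attain it with $q=1$, with local design, and with a bound on message length which does not involve $m$.

\section{The Problem}

Consider $m>1$ agents with labels in $\mathbf m=\{1,\ldots,m\}$. Let $\cN_i(t)$ be the set of agents that agent $i$ can hear at time $t$; it always contains $i$. The {\em neighbor graph} $\mathbb N(t)$ has an arc from $k$ to $i$ when $k\in\cN_i(t)$. We call $\mathbb N(\cdot)$ the {\em graph signal} and place no restriction on it. An agent which has left the network, or has yet to connect to it, is an isolated vertex. Agent $i$ measures $y_i$, where
\begin{equation}\label{sys}
\dot x=Ax+d,\qquad y_i=C_ix+v_i,\qquad x\in\R^n,\quad i\in\mathbf m .
\end{equation}
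Some of the $C_i$ may be zero. Throughout, $|\cdot|$ is the two norm, a prime denotes transposition, and ${}^+$ denotes the Moore--Penrose inverse. The unobservable space of $(C,A)$ is written $[C|A]$. A set of agents is {\em jointly observable} if the intersection of their spaces $[C_k|A]$ is zero, and {\em jointly detectable} if $A$ is exponentially stable on this intersection.

Fix $p\in[2,\infty]$ and define $\rho\in[1,2]$ by $1/p+1/\rho=1$. The {\em noise level} $\nu$ is the largest of the $L^p$ norms of $d$ and of the scalar entries of the $v_i$. The observer we construct uses neither $p$ nor $\nu$.

Communication takes place at the {\em event times} $t_j=jT$, $j\ge1$, where $T>0$ is arbitrary; we put $t_0=0$. At $t_j$ each agent $k$ broadcasts one message, determined by $y_k$ on $[0,t_j]$ and by the messages it received before $t_j$. Agent $i$ receives this message if $k\in\cN_i(t_j)$. Its estimate of $x(t)$ is determined by what it has measured and received up to and including time $t$. Any scheme of this kind is called an {\em admissible observer}. It may be nonlinear, its messages may be entire measurement histories, and it may be designed with the graph signal known in advance.

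The problem is to construct one observer, with short messages and no knowledge of the network, which on every graph signal is nearly as accurate as the best admissible observer for that signal.

\subsection{Background}

For constant graphs, noise-free distributed estimation is well understood \cite{park,wm,ms}. For changing, strongly connected graphs, the observer of \cite{source} is developed further in \cite{journal}, and other designs appear in \cite{split}. Weaker forms of connectivity are treated in \cite{aoi,ortega,xu,koo}.

The work closest to ours is that of Mitra, Richards, Bagchi and Sundaram \cite{aoi}, to whom the idea of preferring the freshest information in a distributed observer is due. For discrete-time systems they obtain any exponential rate, and also finite-time convergence, with one exchange per step. Their graphs need only be jointly strongly connected over intervals which may grow. They also note that bounded disturbances give bounded errors if the intervals are bounded, and may fail to do so otherwise. Their design is centralized, and assigns each part of the state to one fixed source agent. Koo, Lee and Shim \cite{koo} recently described as open the problem of combining local design, unreliable networks and general $A$, and treated the case in which $A$ commutes with certain coupling matrices. Consensus filters such as that of \cite{bc} guarantee bounded error covariance on connected networks.

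These results give conditions under which an error converges or stays bounded. We know of no earlier observer with short messages whose error has been shown to be within a fixed factor of the optimum on every graph signal. Our messages are, however, longer than those of \cite{aoi,koo}.

Several standard tools are used. Records are selected by the greedy rule familiar from matroids \cite{edmonds}, and passing a small basis between neighbors is the principle of constraints consensus \cite{nb}. Propagating an estimate backward to meet a late measurement is known in tracking as retrodiction \cite{bs}. Summaries over intervals of geometrically increasing length come from stream processing \cite{dgim}. The lower bounds use the two-point argument of optimal recovery \cite{mr} and, as in \cite{dhm}, the Borsuk--Ulam theorem.

\section{Observer}

As in \cite{source}, each agent has a private estimator containing a local observer and a local parameter estimator, and its estimate $x_i$ obeys $\dot x_i=Ax_i$ between event times, with $x_i(0)$ arbitrary. Here, however, the agents do not average their estimates. They relay the outputs of local observers unchanged, and discard an output when fresher ones observe everything it observes.

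We use coordinates, obtained from $A$ by a rule common to all agents, in which
\[
A=\text{block diagonal}\{A_-,A_0,A_+\}
\]
and the eigenvalues of the three blocks have negative, zero and positive real parts respectively. An $A$-invariant subspace is the direct sum of its intersections with the three coordinate subspaces, so the orthogonal projection onto it is block diagonal. Put $F=e^{AT}$.

\subsection{Estimator $\mathbb E_i$}

\subsubsection{Local Observer $i$}

Agent $i$ selects a maximal linearly independent set of rows of $C_i$. For each selected row $c$, with corresponding scalar measurement $y$, it computes at time $t_s$ the {\em sample}
\begin{equation}\label{sample}
w(s)=W^+\int_{-T}^0e^{A'\theta}c'y(t_s+\theta)\,d\theta,\qquad W=\int_{-T}^0e^{A'\theta}c'ce^{A\theta}\,d\theta .
\end{equation}
This needs an $n$-dimensional integrator which is reset at event times. Since $\ker W=[c|A]$, the matrix $L=W^+W$ is the orthogonal projection with kernel $[c|A]$. Without noise, $w(s)=Lx(t_s)$.

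The {\em short record} of this row with {\em stamp} $\sigma\ge1$ is $(c,\sigma,w(1),w(\sigma))$. It has $3n+1$ entries.

A {\em long record} also describes the intermediate samples coarsely. A {\em dyadic interval} is a set of integers $I=\{u2^h+2,\ldots,(u+1)2^h+1\}$ with integers $u,h\geq0$. We write $\ell=2^h$ for its length and $b$ for its largest element. Using the Cayley--Hamilton theorem, fix scalars $\gamma_h(s)$ such that $e^{-A_0Ts}=\sum_{h=0}^{n-1}\gamma_h(s)e^{A_0Th}$. The {\em summary} of $I$ consists of
\[
w(b)\qquad\text{and}\qquad\sum_{s\in I}\gamma_h(s)w(s),\quad 0\le h<n .
\]
The long record with stamp $\sigma$ is the short record together with the summaries of all dyadic intervals for which $0\le\sigma-b<5\ell$. There are at most five of each length, hence at most $5(1+\log_2\sigma)$ in all. They can be maintained recursively. Those with $b<\sigma$ belong to the preceding record, and those with $b=\sigma$ are formed, in order of increasing length, from $w(\sigma)$ and the summaries of their two halves. All agents use the same kind of record.

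\subsubsection{Record List $i$}

To {\em prune} a collection of records, arrange it in order of nonincreasing stamp, breaking ties without reference to the sample values. Starting with $\cU=\R^n$, go through the records in order. If a record's row $c$ satisfies $\cU\subset[c|A]$, discard the record. Otherwise keep it and replace $\cU$ by $\cU\cap[c|A]$. At most $n$ records are kept.

Agent $i$ maintains a list $\cR_i(j)$, with $\cR_i(0)$ empty. At time $t_j$ it adds its own records with stamp $j$ to $\cR_i(j-1)$, prunes, and broadcasts the result. It then obtains $\cR_i(j)$ by pruning the union of the lists broadcast by the agents in $\cN_i(t_j)$.

A message thus has at most $n(3n+1)$ entries with short records, and $O(n^3\log(2j))$ entries with long records. The data an agent retains between event times are of the same order.

\subsubsection{Local Parameter Estimator $i$}

Let the records in $\cR_i(j)$ have stamps $\sigma_1\ge\cdots\ge\sigma_r$, samples $w_1,\ldots,w_r$ and projections $L_1,\ldots,L_r$. Each $L_l$ can be computed from $A$ and the record's row. Let $\kappa(s)$ be the number of these records with stamp at least $s$. For $0\le k\le r$ define
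\begin{equation}\label{HQ}
H_k=\Big(\sum_{l\le k}L_l\Big)^+,\qquad Q_k=I-H_k\sum_{l\le k}L_l .
\end{equation}
Thus $Q_0=I$, and $Q_k$ is the orthogonal projection onto $\bigcap_{l\le k}\ker L_l$. All these matrices are block diagonal, and the three blocks of $x_i(t_j)$ are computed separately. In the following rules each symbol stands for the block concerned. The rules use the recursion
\begin{equation}\label{rec}
z_0=x_i(0),\qquad z_s=Q_{k(s)}Fz_{s-1}+H_{k(s)}\sum_{l\le k(s)}\tilde w_l(s),\quad 1\le s\le j,
\end{equation}
with different choices of $k(s)$ and $\tilde w_l(s)$.

\medskip\noindent{\em Backward rule.} This is used for $A_+$. Take $k(s)=\kappa(s)$ and $\tilde w_l(s)=L_lF^{s-\sigma_l}w_l(\sigma_l)$, and set $x_i(t_j)=z_j$.

\medskip\noindent{\em Forward rule.} This is used for $A_-$, and also for $A_0$ if records are short. Compute $z_1$ with $k(1)=r$ and $\tilde w_l(1)=w_l(1)$, and set
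\begin{equation}\label{fwd}
x_i(t_j)=Q_rF^{j-1}z_1+\sum_{k=1}^r(Q_{k-1}-Q_k)H_k\sum_{l\le k}L_lF^{j-\sigma_l}w_l(\sigma_l).
\end{equation}

\noindent{\em Dyadic rule.} This is used for $A_0$ if records are long. Among the dyadic intervals with $j-b\ge2(\ell-1)$, call those which are maximal under inclusion {\em cells}. The cells partition $\{2,\ldots,j\}$, because every singleton in this set satisfies the inequality and dyadic intervals are nested or disjoint. Take $k(1)=r$, and $k(s)=\kappa(b)$ when $s$ lies in the cell with largest element $b$. Take $\tilde w_l(s)=w_l(s)$, and set $x_i(t_j)=z_j$. The individual samples are not all available, but Lemma \ref{cells} shows how to compute $z_j$ from the records.

\section{Main Result}

Fix an agent $i$ and a time $t\in[t_j,t_{j+1})$, $j\ge1$. For $1\le s\le j$, let $\cS_i(s,j)$ be the set of agents whose broadcast at $t_s$ can influence agent $i$ by time $t_j$. That is, $k\in\cS_i(s,j)$ if there are agents $k_s=k,k_{s+1},\ldots,k_{j+1}=i$ with $k_u\in\cN_{k_{u+1}}(t_u)$ for $s\le u\le j$. These sets contain $i$ and do not grow as $s$ increases. Hence the $A$-invariant subspaces
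\[
\cV_s=\bigcap_{k\in\cS_i(s,j)}[C_k|A]
\]
satisfy $\cV_1\subset\cdots\subset\cV_j\subset[C_i|A]$. Let $\Pi_s$ be the orthogonal projection onto $\cV_s$. For $f\in\R^n$ define
\[
\Psi_i(t,f)=|\Pi_1e^{A't}f|,\qquad
\Phi_i(t,f)=|f|+\Big(\sum_{s=1}^j|\Pi_se^{A'(t-t_s)}f|^\rho\Big)^{1/\rho}.
\]
These two quantities determine the best attainable accuracy in the direction $f$.

\begin{theorem}\label{main}
Suppose that records are long, or that they are short and $A_0$ is diagonalizable over $\mathbb C$. There is a constant $g$, depending only on $A$, $T$, $p$ and the set of rows occurring in the $C_k$, such that the following hold for every graph signal, every agent $i$, every $t\ge T$ and every $f\in\R^n$.
\begin{enumerate}
\item[(a)] For all initial conditions and all noises,
\begin{equation}\label{upper}
|f'(x_i(t)-x(t))|\le g\big(\Psi_i(t,f)\,|x_i(0)-x(0)|+\Phi_i(t,f)\,\nu\big).
\end{equation}
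\item[(b)] Let $\tilde x_i$ be agent $i$'s estimate in any admissible observer, and let $\delta,\bar\nu\ge0$. There are an initial state with $|x(0)|\le\delta$ and noises of level at most $\bar\nu$ for which
\begin{equation}\label{lower}
|f'(\tilde x_i(t)-x(t))|\ge g^{-1}\big(\Psi_i(t,f)\,\delta+\Phi_i(t,f)\,\bar\nu\big).
\end{equation}
\end{enumerate}
\end{theorem}

Thus, started from $x_i(0)=0$, the observer has a worst-case error at most $g^2$ times the optimum. Adding agents whose sensors are of types already present does not change $g$.

The first corollary contains the convergence result of \cite{source}, and identifies the graph signals on which robust estimation is possible at all.

\begin{corollary}\label{iss}
Let $p=\infty$, let $A$ be arbitrary, and let records be of either kind. Fix a graph signal and an agent $i$.
\begin{enumerate}
\item[(a)] Suppose that for some $D\geq1$ the set $\cS_i(j-D+1,j)$ is jointly observable for all $j\ge D$. Then for every $\lambda>0$ there is a constant $g_\lambda$ such that
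\begin{equation}\label{exp}
|x_i(t)-x(t)|\le g_\lambda\big(e^{-\lambda t}|x_i(0)-x(0)|+\nu\big),\qquad t\ge0,
\end{equation}
and if $\nu=0$ then $x_i(t)=x(t)$ for $t\ge t_D$. The hypothesis holds with $D=(m-1)B$ if $\mathbf m$ is jointly observable and every $B$ consecutive graphs $\mathbb N(t_s)$ have a strongly connected union.
\item[(b)] If for some $D$ these sets are all jointly detectable, then \eqref{exp} holds for some $\lambda>0$.
\item[(c)] If there is no $D$ as in (b), then for every admissible observer the supremum of agent $i$'s error over $t\geq0$ and over noises with $\nu\le1$ is infinite, even with $x(0)=0$.
\end{enumerate}
\end{corollary}

The setting of \cite{source} is the case $B=1$, $\nu=0$ of part (a). The next corollary concerns the question about Kalman filtering raised there.

\begin{corollary}\label{kal}
Assume the hypothesis of Theorem \ref{main}. Let $d$ and the $v_k$ be independent Gaussian white noises of unit intensity. Let $x(0)$ be Gaussian and independent of them, with mean zero and covariance $\delta^2I$, and let $x_i(0)=0$. There is a constant $\bar g$, depending only on $A$, $T$ and $C_1,\ldots,C_m$, such that
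\[
\mathrm E\,|f'(x_i(t)-x(t))|^2\le\bar g\;\mathrm E\,|f'(\tilde x_i(t)-x(t))|^2
\]
for every graph signal, all $i$, $f$ and $t\ge T$, and every measurable admissible observer.
\end{corollary}

In particular, $\tilde x_i$ may be the Kalman estimate based on every measurement that could have reached agent $i$. Unlike $g$, the constant $\bar g$ may depend on $m$.

Finally, the logarithmic growth of memory when $A_0$ has a nontrivial Jordan block cannot be avoided.

\begin{theorem}\label{mem}
Suppose that $A_0$ is not diagonalizable over $\mathbb C$. Then there are jointly observable $C_1,C_2,C_3$ with the following property. Let an admissible observer satisfy $|f'(\tilde x_1(t_j)-x(t_j))|\le g\,\Phi_1(t_j,f)\nu$ for $x(0)=0$ and for all $f$, all noises and all graph signals. Suppose that on the graph signals in which agent $1$ hears no other agent before $t_j$, the estimate $\tilde x_1(t_j)$ depends on $y_1$ only through the value of one fixed map into $\R^N$, continuous in the uniform norm on $[0,t_j]$. Then
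\[
N\ge K^{-1}\ln j-1,
\]
where $K>0$ depends only on $A$, $T$, $p$ and $g$.
\end{theorem}

For a fixed graph signal, the state of our observer is a continuous affine function of the measurements. Within the class of Theorem \ref{mem}, therefore, constant-factor optimality with bounded memory is possible for every choice of sensors if and only if $A_0$ is diagonalizable.

\subsection{Example}

The system simulated in \cite{source} has $T=1$ and
\[
A=\begin{bmatrix}0&0.4&0&0\\0&0&0&0\\0&0&0&2\\0&0&-2&0.2\end{bmatrix},\qquad
\begin{aligned}C_1&=[\,1\;\;0\;\;0\;\;0\,],\\ C_2&=[\,0\;\;1\;\;0\;\;0\,],\\ C_3&=[\,0\;\;0\;\;1\;\;1\,].\end{aligned}
\]
Agent $2$ communicates in both directions with agents $1$ and $3$. The rate guaranteed there is $0.025$, with $45$ exchanges per event time. By Corollary \ref{iss}, our noise-free estimates are exact after two exchanges in total.

Now suppose that agent $1$ was last heard at $t_{j-D}$, where $1\leq D<j$. For agent $2$, the space $\cV_s$ is zero when $s\le j-D$ and is the first coordinate axis otherwise. Hence $\Psi_2=0$ and $\Phi_2(t_j,f)=|f|+D^{1/\rho}|f_1|$. Under bounded noise, the observer with long records has an error of order $D\nu$ in the first component of $x$ and of order $\nu$ in the others, and no admissible observer improves on these orders. Extrapolating agent $1$'s last estimate would instead give an error of order $D^2\nu$, as a constant disturbance in the second component shows.

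\section{Analysis}

Fix $i$ and $j$. We write $X\lesssim Y$ if $X\le KY$ for a constant $K$ depending only on $A$, $T$, $p$ and the set of rows of the $C_k$. Since $|\Pi_su|=\max\{u'v:v\in\cV_s,\ |v|\le1\}$, a change of coordinates alters $\Psi_i$ and $\Phi_i$ only by bounded factors. Nothing is lost, then, by working in the block diagonal coordinates.

If $Q$ is the orthogonal projection onto an $A$-invariant subspace and $L=I-Q$, then for all real $\theta$
\begin{equation}\label{inv}
Qe^{A\theta}Q=e^{A\theta}Q,\qquad Le^{A\theta}L=Le^{A\theta},\qquad |Qe^{A'\theta}u|\le|e^{A\theta}|\,|Qu|.
\end{equation}
The inequality follows by transposing the first identity. Each $H_k$ is determined by at most $n$ rows from a finite set, so $|H_k|\lesssim1$.

Put $\xi_s=x(t_s)$. Variation of constants in \eqref{sys} and \eqref{sample} gives
\[
\xi_s=F\xi_{s-1}+d_s,\qquad w_l(s)=L_l\xi_s+\mu_l(s).
\]
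Here $|d_s|$ and $|\mu_l(s)|$ are at most a constant times the integral over $[t_{s-1},t_s]$ of $|d|+|v|$, where $v$ is the noise in the scalar measurement behind record $l$. By H\"older's inequality, the $\ell^p$ norms of these sequences satisfy
\begin{equation}\label{noise}
\|(d_s)\|_p\lesssim\nu,\qquad\|\mu_l\|_p\lesssim\nu .
\end{equation}

We first show that pruning does not change what is observed at any given freshness.

\begin{lemma}\label{flag}
$Q_{\kappa(s)}=\Pi_s$ for $1\le s\le j$. In particular, $Q_r=\Pi_1$.
\end{lemma}

\pf{Lemma \ref{flag}} For a collection $\cR$ of records, let $\cU_s(\cR)$ be the intersection of the spaces $[c|A]$ over the records with stamp at least $s$; an empty intersection is $\R^n$. Pruning preserves $\cU_s$, because the space of a discarded record contains the intersection of the spaces of kept records whose stamps are no smaller. Also, $\cU_s$ of a union of collections is the intersection of their spaces $\cU_s$. Hence for $s\le j$
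\[
\cU_s(\cR_i(j))=\bigcap_{k\in\cN_i(t_j)}\Big([C_k|A]\cap\cU_s(\cR_k(j-1))\Big),
\]
and $\cU_s(\cR_k(s-1))=\R^n$. On the other hand $\cS_i(s,s)=\cN_i(t_s)$, and for $j>s$ the set $\cS_i(s,j)$ is the union of the sets $\cS_k(s,j-1)\ni k$ over $k\in\cN_i(t_j)$. Induction on $j$, for all agents at once, gives $\cU_s(\cR_i(j))=\cV_s$. This space is the image of $Q_{\kappa(s)}$. \eop

The next lemmas concern one block at a time, and $f$ is a vector of that block's dimension. Put
\[
\epsilon_0=x_i(0)-x(0),\qquad f_s=(F')^{j-s}f,\qquad \Psi=|\Pi_1f_0|,\qquad \Phi=|f|+\Big(\sum_{s=1}^j|\Pi_sf_s|^\rho\Big)^{1/\rho}.
\]
We shall prove for each block that
\begin{equation}\label{goal}
|f'(x_i(t_j)-\xi_j)|\lesssim\Psi|\epsilon_0|+\Phi\nu .
\end{equation}
Note that $|Q_rf_1|\lesssim\Psi$, by Lemma \ref{flag} and \eqref{inv}.

\begin{lemma}\label{retro}
In \eqref{rec}, let $k(s)$ be nonincreasing with $k(1)=r$. Suppose that for each $l$ the sequence $\tilde\mu_l(s)=\tilde w_l(s)-L_l\xi_s$, taken over those $s$ with $l\le k(s)$, satisfies $\|\tilde\mu_l\|_p\lesssim\nu$. Then
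\[
|f'(z_j-\xi_j)|\lesssim\Psi|\epsilon_0|+\nu|f|+\nu\Big(\sum_{s=1}^j|Q_{k(s)}f_s|^\rho\Big)^{1/\rho}.
\]
\end{lemma}

\pf{Lemma \ref{retro}} Let $\epsilon_s=z_s-\xi_s$. Put $\eta_0=\epsilon_0$ and $\eta_s=H_{k(s)}\sum_{l\le k(s)}\tilde\mu_l(s)$ for $s\ge1$. Since $r\le n$, the sequence $\eta_1,\ldots,\eta_j$ has $\ell^p$ norm $\lesssim\nu$. By \eqref{HQ} and \eqref{rec},
\begin{equation}\label{step}
\epsilon_s=Q_{k(s)}(F\epsilon_{s-1}-d_s)+\eta_s .
\end{equation}
So $\pi_s=\epsilon_s-\eta_s$ lies in the image of $Q_{k(s)}$, and $\pi_0=0$. These images are $F$-invariant and increase with $s$. Therefore $Q_{k(s)}F\pi_{s-1}=F\pi_{s-1}$, and $\pi_s=F\pi_{s-1}+Q_{k(s)}(F\eta_{s-1}-d_s)$. It follows that
\[
f'\epsilon_j=f'\eta_j+\sum_{s=1}^j(Q_{k(s)}f_s)'(F\eta_{s-1}-d_s).
\]
The term containing $\eta_0$ has magnitude at most $|Q_rf_1||F\epsilon_0|\lesssim\Psi|\epsilon_0|$. H\"older's inequality and \eqref{noise} bound the rest. \eop

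The dyadic rule requires two further facts.

\begin{lemma}\label{cells}
Every cell satisfies $j-b<5\ell-2$. The vector $z_j$ of the dyadic rule can be computed from $x_i(0)$ and the long records in $\cR_i(j)$.
\end{lemma}

\pf{Lemma \ref{cells}} Let $I=\{a,\ldots,b\}$ be a cell. The dyadic interval of length $2\ell$ containing $I$ ends no later than $b+\ell$, and by maximality it violates the inequality defining cells. Hence $j-b-\ell<2(2\ell-1)$, which is the first claim.

Let $k=\kappa(b)$. For $l\le k$ we have $0\le\sigma_l-b\le j-b<5\ell$, so record $l$ contains the summary of $I$. Put $u_s=H_k\sum_{l\le k}w_l(s)$. By \eqref{rec} and \eqref{inv},
\[
z_b=F^{b-a}Q_kFz_{a-1}+u_b+\sum_{s=a}^{b-1}F^{b-1-s}Q_kFu_s .
\]
The last sum equals
\[
\sum_{h=0}^{n-1}F^{b-1+h}Q_kF\Big(\sum_{s\in I}\gamma_h(s)u_s-\gamma_h(b)u_b\Big).
\]
Thus $z_b$ is determined by $z_{a-1}$ and the summaries. Since $z_1$ is determined by $x_i(0)$ and the $w_l(1)$, one reaches $z_j$ cell by cell. \eop

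The second fact is an elementary inequality of Remez type.

\begin{lemma}\label{remez}
Let all eigenvalues of a square matrix $G$ have modulus one. There are constants $\ell_0$ and $K$, depending only on $G$, such that for every matrix $R$ of the same size, every vector $u$ and every integer $\ell\ge\ell_0$, the sequence $\psi(h)=RG^hu$ satisfies
\[
\max_{|h|\le\ell}|\psi(h)|\le\frac K\ell\sum_{h=0}^{\ell-1}|\psi(h)| .
\]
\end{lemma}

\pf{Lemma \ref{remez}} It suffices to treat one entry of $\psi$, which we again call $\psi$. It is a linear combination, with some coefficient vector $\alpha$, of the functions $\zeta^h(h/\ell)^e$. Here $\zeta$ runs over the distinct eigenvalues of $G$, and $e$ over the nonnegative integers smaller than the size of $G$. Clearly $\max_{|h|\le\ell}|\psi(h)|\le K_1|\alpha|$.

As $\ell\to\infty$, the average $\ell^{-1}\sum_{h=0}^{\ell-1}(\zeta_1\bar\zeta_2)^h(h/\ell)^{e_1+e_2}$ tends to $1/(e_1+e_2+1)$ if $\zeta_1=\zeta_2$. Otherwise it tends to zero, by summation by parts. So the Gram matrix of these functions tends to a block diagonal matrix of Hilbert matrices, which is positive definite. For all large $\ell$, therefore,
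\[
|\alpha|^2\le\frac{K_2}\ell\sum_{h=0}^{\ell-1}|\psi(h)|^2\le\frac{K_1K_2|\alpha|}\ell\sum_{h=0}^{\ell-1}|\psi(h)|,
\]
and the lemma follows. \eop

\pf{Theorem \ref{main}(a)} We establish \eqref{goal} for each rule.

{\em Backward rule.} For $s\le\sigma_l$, \eqref{inv} gives
\[
\tilde\mu_l(s)=L_l\Big(F^{s-\sigma_l}\mu_l(\sigma_l)+\sum_{u=s+1}^{\sigma_l}F^{s-u}d_u\Big).
\]
On this block $\sum_{h\ge0}|F^{-h}|<\infty$. Young's convolution inequality and \eqref{noise} then give $\|\tilde\mu_l\|_p\lesssim\nu$. Now \eqref{goal} follows from Lemmas \ref{flag} and \ref{retro}.

{\em Forward rule.} By \eqref{inv}, $L_lF^{j-\sigma_l}w_l(\sigma_l)=L_l\xi_j+\beta_l$, where
\[
\beta_l=L_l\Big(F^{j-\sigma_l}\mu_l(\sigma_l)-\sum_{u=\sigma_l+1}^jF^{j-u}d_u\Big).
\]
By \eqref{inv} and the case $s=1$ of \eqref{step}, $Q_r(F^{j-1}z_1-\xi_j)=F^{j-1}Q_rF\epsilon_0+Q_r\beta_0$, where
\[
\beta_0=F^{j-1}(\eta_1-Q_rd_1)-\sum_{u=2}^jF^{j-u}d_u .
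\]
We have $(Q_{k-1}-Q_k)(I-Q_k)=Q_{k-1}-Q_k$, and these differences sum to $I-Q_r$. So \eqref{fwd} yields
\begin{equation}\label{ferr}
x_i(t_j)-\xi_j=F^{j-1}Q_rF\epsilon_0+Q_r\beta_0+\sum_{k=1}^r(Q_{k-1}-Q_k)H_k\sum_{l=1}^k\beta_l .
\end{equation}
The first term contributes at most a constant times $\Psi|\epsilon_0|$ to the left side of \eqref{goal}. On the block $A_-$ we have $\sum_{h\ge0}|F^h|<\infty$, so $|\beta_l|\lesssim\nu$ for $0\le l\le r$, and \eqref{goal} follows.

On a diagonalizable block $A_0$, all positive and negative powers of $F$ are uniformly bounded. Put $\sigma_{r+1}=0$. H\"older's inequality gives $|\beta_0|\lesssim j^{1/\rho}\nu$, and $|\beta_l|\lesssim(1+(j-\sigma_k)^{1/\rho})\nu$ for $1\le l\le k\leq r$. Since $|(Q_{k-1}-Q_k)f|\le|Q_{k-1}f|\le|f|$, it remains to show that
\begin{equation}\label{age}
(j-\sigma_k)^{1/\rho}|Q_{k-1}f|\lesssim\Phi,\qquad1\le k\le r+1 .
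\end{equation}
If $\sigma_k<s\le j$, then $\kappa(s)\le k-1$, so the image of $Q_{k-1}$ lies in $\cV_s$. By \eqref{inv} and the boundedness of the powers of $F$,
\[
|Q_{k-1}f|\lesssim|Q_{k-1}f_s|\le|\Pi_sf_s| .
\]
Summing the $\rho$th powers over these $j-\sigma_k$ values of $s$ proves \eqref{age}.

{\em Dyadic rule.} Lemma \ref{retro} applies with $\tilde\mu_l=\mu_l$. The term $s=1$ in its bound is $|\Pi_1f_1|\le\Phi$, so it suffices to prove
\begin{equation}\label{dy}
\sum_{\text{cells }I}\ \sum_{s\in I}|\Pi_bf_s|^\rho\lesssim\Phi^\rho .
\end{equation}
Take $\ell_0$ from Lemma \ref{remez} with $G=(F')^{-1}$. If $s$ lies in a cell with $\ell<\ell_0$, then $j-s<6\ell_0$ by Lemma \ref{cells}. Together, such terms contribute at most a constant times $|f|^\rho$.

For a cell with $\ell\ge\ell_0$, put $J=\{b,\ldots,b+\ell-1\}$, which is contained in $\{1,\ldots,j\}$. Apply Lemma \ref{remez} to $\psi(h)=\Pi_bf_{b+h}$, and then Jensen's inequality. Since $\cV_b\subset\cV_s$ for $s\in J$, we get
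\[
\sum_{s\in I}|\Pi_bf_s|^\rho\lesssim\sum_{s\in J}|\Pi_bf_s|^\rho\le\sum_{s\in J}|\Pi_sf_s|^\rho .
\]
If $s\in J$, then $\ell\le j-s+1<5\ell$, because $2(\ell-1)\le j-b<5\ell-2$. For given $s$ this leaves at most three values of $\ell$, and the sets $J$ of distinct cells of equal length are disjoint. So each $s$ belongs to at most three sets $J$, and \eqref{dy} follows.

{\em Conclusion.} The $\Pi_s$ are block diagonal, so adding the three blocks gives \eqref{goal} for the whole state. For $t\in[t_j,t_{j+1})$, the error $x_i(t)-x(t)$ differs from $e^{A(t-t_j)}(x_i(t_j)-\xi_j)$ by a vector of norm $\lesssim\nu$. Applying \eqref{goal} with $e^{A'(t-t_j)}f$ in place of $f$ gives \eqref{upper}. \eop

\pf{Theorem \ref{main}(b)} Call the following measurements {\em relevant}: $y_i$ on $[0,t]$, and $y_k$ on $[0,t_s]$ whenever $k\in\cS_i(s,j)$. If $k\in\cS_i(s,j)$ and agent $k$ hears another agent at a time $t_u$ with $u<s$, then that agent belongs to $\cS_i(u,j)$. By induction on $s$, the message sent at $t_s$ by any member of $\cS_i(s,j)$ is determined by the relevant measurements. Hence so is $\tilde x_i(t)$.

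Call a triple $(x(0),d,v)$ {\em silent} if its relevant measurements vanish. Silent triples form a linear space. A silent triple and its negative produce the same estimate and opposite states. For one of the two, therefore, the left side of \eqref{lower} is at least $|f'x(t)|$. We use three silent triples.

First, take no noise, and choose $x(0)\in\cV_1$ with $|x(0)|\le\delta$ and $f'e^{At}x(0)=\delta\Psi_i(t,f)$. The state remains in $\cV_1$, so the triple is silent.

Second, take $x(0)=0$ and $v=0$. Let $d(\tau)=e^{A(\tau-t_s)}u_s$ on $(t_{s-1},t_s]$ for $s\le j$, with $u_s\in\cV_s$, and let $d=0$ afterwards. The state lies in $\cV_s$ up to time $t_s$, and in $\cV_j$ at all times, so the triple is silent. Moreover $x(t)=T\sum_se^{A(t-t_s)}u_s$. By the case of equality in H\"older's inequality, the $u_s$ can be chosen with $\|(u_s)\|_p\le1$ and $f'x(t)=T(\Phi_i(t,f)-|f|)$.

Third, take $x(0)=0$. Let $d(\tau)=e^{A(\tau-t)}u$ on $[t-T,t]$ and $d=0$ elsewhere, where $|u|\le1$ and $f'u=|f|$. Let $v_k=-C_kx$ on $[0,t]$ and $v_k=0$ afterwards. This triple is silent, and $f'x(t)=T|f|$.

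The sum of the last two triples has noise level at most some $K\lesssim1$. Multiply this sum by $\bar\nu/K$ and add the first triple. The result is silent, meets the stated constraints, and has $f'x(t)=\delta\Psi_i(t,f)+(T/K)\bar\nu\Phi_i(t,f)$. \eop

\pf{Corollary \ref{iss}} The hypotheses of (a) and (b) say that for $s\le j-D+1$ the space $\cV_s$ is, respectively, zero or contained in the stable subspace of $A$. In both cases $\Phi_i(t,f)$ is bounded over $t\ge T$ and $|f|\le1$. For $t\ge t_D$, the quantity $\Psi_i(t,f)$ is zero in case (a) and decays exponentially in case (b). On $[0,T)$ the estimate runs open loop, and its error is at most a constant times $|x_i(0)-x(0)|+\nu$. So the error bounds follow from \eqref{upper} whenever Theorem \ref{main} applies.

The only case left is a nondiagonalizable block $A_0$ with short records. The identity \eqref{ferr} still holds there. If $j\ge D$, then on this block $Q_k=0$ for $k\ge\kappa(j-D+1)$. The only terms remaining in \eqref{ferr} involve $\beta_l$ with $l\geq1$ and $j-\sigma_l<D$, and these are bounded by a constant times $\nu$. For $j<D$, all terms are bounded by a constant times $|\epsilon_0|+\nu$.

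For the last statement in (a), put $\cS_i(j+1,j)=\{i\}$. Then $\cS_i(s,j)$ is the union of the $\cN_k(t_s)$ over $k\in\cS_i(s+1,j)$. As $s$ decreases, this set gains a member at least once in every $B$ steps until it equals $\mathbf m$.

In case (c), for every $D$ there is a $j\ge D$ such that $A$ has an eigenvalue with nonnegative real part on $\cV_{j-D+1}$. Then $|F^{j-s}\Pi_s|\ge1$ for the last $D$ values of $s$. For each such $s$, the sum of $|\Pi_s(F')^{j-s}f|$ over the $n$ coordinate unit vectors $f$ is at least one. So $\Phi_i(t_j,f)\ge D/n$ for one of these vectors. Now apply \eqref{lower}, whose proof used no assumption on $A_0$. \eop

\pf{Corollary \ref{kal}} Take $p=2$. For a fixed graph signal the selection of records does not depend on the measurements. Hence $f'(x_i(t)-x(t))$ is a linear function of $x(0)$ plus the integral of the stacked noises against a deterministic kernel. The level $\nu$ is at most the $L^2$ norm of the stacked noises. By \eqref{upper}, the linear function has norm at most $g\Psi_i$, and the kernel has $L^2$ norm at most $g\Phi_i$. The mean square error is therefore at most $g^2(\delta^2\Psi_i^2+\Phi_i^2)$.

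For the competing observer, write $x=x^a+x^b$, where $x^a$ is the response to the initial state $\Pi_1x(0)$ and to the disturbance equal to $\Pi_sd$ on $(t_{s-1},t_s]$, $s\le j$, and to zero afterwards. Orthogonal components of an isotropic Gaussian vector or white noise are independent, so $x^a$ is independent of $(x^b,v)$. As in the preceding construction of silent triples, $x^a$ contributes nothing to the relevant measurements. The competitor's mean square error is thus at least
\[
\mathrm E\,|f'x^a(t)|^2=\delta^2\Psi_i^2+\sum_{s=1}^j\int_{t_{s-1}}^{t_s}|\Pi_se^{A'(t-\tau)}f|^2d\tau\gtrsim\delta^2\Psi_i^2+(\Phi_i-|f|)^2,
\]
where the last step uses \eqref{inv}.

It is also at least the mean square error of a centralized Kalman filter which is told $x(t-T)$. That error is $f'\Sigma(T)f$, where $C$ stacks all the $C_k$ and
\[
\dot\Sigma=A\Sigma+\Sigma A'+I-\Sigma C'C\Sigma,\qquad\Sigma(0)=0 .
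\]
Written as $\dot\Sigma=\tilde A\Sigma+\Sigma\tilde A'+I$ with $\tilde A=A-\frac12\Sigma C'C$, this equation shows that $\Sigma(T)$ is positive definite. The average of the two lower bounds is at least a positive constant times $\delta^2\Psi_i^2+\Phi_i^2$. \eop

\pf{Theorem \ref{mem}} Write $\iota=\sqrt{-1}$. There are a real $\omega$ and vectors $u_1\ne0$ and $u_2$, real if $\omega=0$, with $Au_1=\iota\omega u_1$ and $Au_2=\iota\omega u_2+u_1$. Put $a_k(\tau)=\mathrm{Re}(e^{\iota\omega\tau}u_k)$ for $k=1,2$. Both functions are bounded, $|a_1|$ is bounded away from zero, and
\[
\dot a_1=Aa_1,\qquad\dot a_2=Aa_2-a_1 .
\]
Let $\cU$ be the span of $\mathrm{Re}\,u_1$ and $\mathrm{Im}\,u_1$. It is $A$-invariant, and $e^{A\tau}$ is bounded on it. Choose $C_1$ with kernel $\cU$, and let $C_2=I$ and $C_3=0$. For any smooth scalar function $\phi$,
\begin{equation}\label{traj}
x=\phi a_1+\dot\phi a_2\qquad\text{satisfies}\qquad\dot x=Ax+\ddot\phi a_2,\quad C_1x=\dot\phi\,C_1a_2 .
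\end{equation}

Let $M\ge3$ be an integer with $M^{5N+4}<j$. We shall show that $M\le K_0g$, with $K_0$ depending only on $A$, $T$ and $p$. This suffices: for $M=3+\lceil K_0g\rceil$ we must then have $M^{5N+4}\ge j$, which is the theorem with $K=5\ln M$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le l\le N+1$ define
\[
D_l=M^{N+4l}<j,\qquad h_l=M^{-l}D_l^{1/\rho},\qquad\phi_l(\tau)=h_l\,\chi\Big(1+\frac{\tau-t_j}{TD_l}\Big).
\]
Then $\phi_l$ passes from $0$ to $h_l$ during $[t_{j-D_l},t_j]$. With constants independent of $M$, $N$ and $j$,
\begin{equation}\label{sizes}
\|\dot\phi_l\|_p\lesssim M^{-l},\qquad\|\ddot\phi_l\|_p\lesssim M^{-N-5l},\qquad h_{l+1}=M^{4/\rho-1}h_l\ge3h_l .
\end{equation}

For $\theta$ on the boundary of the cube $[-1,1]^{N+1}$, let $y_\theta=\sum_l\theta_l\dot\phi_l\,C_1a_2$. The map in the theorem, applied to $y_\theta$, is a continuous function of $\theta$ with values in $\R^N$. By the Borsuk--Ulam theorem it takes the same value at some $\theta$ and at $-\theta$. Choose $k$ with $|\theta_k|=1$.

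We realize $y_\theta$ by attributing the terms with $l\le k$ to the process and the others to measurement noise. Let $x$ and $d$ be given by \eqref{traj} with $\phi=\sum_{l\le k}\theta_l\phi_l$, and put
\[
v_1=\sum_{l>k}\theta_l\dot\phi_l\,C_1a_2,\qquad v_2=0,\qquad v_3=0 .
\]
Then $y_1=y_\theta$, and $x$ and $y_2$ vanish on $[0,t_{j-D_k}]$. By \eqref{sizes} and $k\le N+1$,
\[
\nu\lesssim M^{-k-1},\qquad|x(t_j)|=\Big|\sum_{l\le k}\theta_lh_l\Big|\,|a_1(t_j)|\gtrsim h_k .
\]

Let the only arcs, apart from self-arcs, be one from $2$ to $3$ at time $t_{j-D_k}$ and one from $3$ to $1$ at time $t_j$. Agent $1$ receives the same message from agent $3$ for the noises just defined as for their negatives. By the choice of $\theta$ it produces the same estimate in both cases. In one of them, therefore, its error has norm at least $|x(t_j)|\gtrsim h_k$.

For this graph signal, $\cV_s=0$ when $s\le j-D_k$, and $\cV_s=\cU$ for the other $D_k$ values of $s$. Hence $\Phi_1(t_j,f)\lesssim D_k^{1/\rho}|f|$. The assumed guarantee now bounds the norm of the error by a constant times $gD_k^{1/\rho}M^{-k-1}=gh_k/M$. Comparing the two bounds gives $M\lesssim g$, as required. \eop

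\section{Concluding Remarks}

Up to a constant factor, a changing network affects an agent's attainable accuracy only through the nested subspaces $\cV_s$, and $n$ records suffice to keep track of them. The resilience sought in \cite{source} follows as a special case. If agents or links are lost, the observer needs no redesign, and it remains within the same factor of the optimum for the network that is left.

The analysis assumes a common clock, exact knowledge of $A$, measurements starting at time zero, and exact real arithmetic, including the subspace tests used in pruning. The constant $g$ involves the norms of the $H_k$, and so can be large when different sensors have nearly equal unobservable spaces. We do not know whether short messages can achieve a factor which is independent of these angles. Nor have we determined how the least possible message length depends on $n$.

\end{document}
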